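# Exact Parameter Estimation for Revolute Robots When the Disturbance Shares Frequencies with a Multisine Reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite adaptation with instrumental variables can recover the parameters of a perturbed robot if the external torque has no frequency in common with the regressor evaluated along the reference. We determine what can be recovered when this condition fails. The setting is a serial revolute arm with known geometry, viscous friction, exactly measured state, a multisine reference and a bounded external torque. A frequency is called quiet if the torque has no spectral line there. For almost every reference, and for any number of joints, it suffices to know 21 consecutive quiet harmonics that are not reference frequencies. For every reference not confined to a hyperplane, one known quiet band of an explicit width suffices, wherever it lies. In both cases the only parameters that can be lost are the friction coefficients and one isotropic rotational inertia per link in the first two groups of parallel joints. A composite adaptive controller with growing gain and bounded torque tracks the reference and recovers the rest. No deterministic controller with these tracking properties recovers more.

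## 1 Introduction

Composite adaptation drives the parameter estimate of a robot by both the tracking error and a prediction error [4,5]. An unknown external torque generally biases this estimate. Glushchenko and Lastochkin [1] removed the bias with the instrumental variable procedure of [2], taking as the instrument the robot regressor evaluated along the reference. They assume that a closed-loop determinant is not square integrable, and that the instrument is independent of the torque. For stationary signals, independence excludes common frequencies.

In repetitive operation, however, the load is often synchronized with the motion. Moreover, the instrument of [1] is a nonlinear function of the reference, so it has infinitely many spectral lines that the torque can hit. This suggests a question: *which parameters are really lost when the spectra overlap, and how much of the spectrum must stay clean to save the others?*

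As a simple example, let the pendulum $\theta_1\ddot q+\theta_2\sin q=\tau+\tau_d$ follow $q=a\sin t$ with $0<a<\pi$. In terms of Bessel functions,

$$\tau+\tau_d=(2J_1(a)\theta_2-a\theta_1)\sin t+2J_3(a)\theta_2\sin 3t+2J_5(a)\theta_2\sin 5t+\cdots .$$

The torque $\tau_d=\sin 3t$ biases an estimate that uses the whole reference regressor as its instrument. Yet no information is lost, because the first and fifth harmonics determine both parameters. The torque $\tau_d=\sin t$, in contrast, cannot be told from a change of $\theta_1$. In a spatial arm, dozens of parameters contribute to each harmonic, and their contributions might cancel on a long stretch of frequencies.

To our knowledge, this question has not been answered. The recent estimators of [3] tolerate dependence when at least half of the regressor entries are known to be independent of the perturbation, or when linear constraints on the parameters are known. They assume persistent excitation and converge to an adjustable neighborhood of the true value. Internal model designs such as [6] assume that the disturbance has finitely many frequencies. The theory of base parameters [11,12] describes what is identifiable over all motions without a disturbance.

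For revolute arms with viscous friction and multisine references, we prove the following.

1. A finite part of the spectrum determines the parameters modulo an explicit subspace (Theorem 1). For almost every reference, 21 consecutive harmonics other than the reference frequencies suffice. For every reference not confined to a hyperplane, any band of an explicit width suffices.
2. Apart from friction, this subspace has dimension at most $m$, the number of joints in the first two groups of parallel axes. For a PUMA-type arm, $m=3$, against 36 base inertial parameters. If no consecutive axes are parallel, $m\le2$ however long the arm is.
3. A composite law attains this limit without any assumption on closed-loop excitation (Theorem 2). No deterministic tracking controller with bounded torque does better (Theorem 3). For band-limited torques, the bandwidth need not be known (Corollary 1).

Several ingredients are known: multisine excitation of robots [7], instrumental variables for robots [8], regression on selected frequencies [9], and the principle that nonlinearity enriches excitation [10]. The main contribution is the exact description of what a robot reveals through a small part of its spectrum.

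Section 2 states the problem, Section 3 contains the results and proofs, Section 4 treats the arm of [1], and Section 5 concludes.

**Notation.** The imaginary unit is $\mathrm i$, and $\partial_j=\partial/\partial q_j$. Let $\mathcal A$ be the set of sums $f(t)=\sum_\nu f[\nu]e^{\mathrm i\nu t}$ over real $\nu$ such that $\sum_\nu|f[\nu]|e^{y|\nu|}<\infty$ for all $y>0$. Its elements are analytic, and it is closed under products, derivatives and exponentials. The spectrum of $f$ is $\{\nu:f[\nu]\ne0\}$. A trigonometric polynomial in $t$ has finite spectrum, and its degree is the largest $|\nu|$ in that spectrum.

## 2 Problem Statement

Consider the system

$$M(q)\ddot q+C(q,\dot q)\dot q+D\dot q+\nabla U(q)=\tau+\tau_d,\qquad t\ge0, \tag{1}$$

where $q,\dot q\in\mathbb R^n$ are measured and $D$ is diagonal. The matrix $C$ is built from the Christoffel symbols of $M$, so $\dot M-2C$ is skew-symmetric.

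**Property 1.** The robot is a fixed-base serial chain of rigid links with $n$ revolute joints, in uniform gravity. Its geometry is known, and no two consecutive joint axes are the same line.

**Property 2.** The masses and the first and second moments of the links, and the entries of $D$, are known linear functions of an unknown $\theta\in\mathbb R^{n_\theta}$. Thus the left side of (1) equals $\Phi^\top(q,\dot q,\ddot q)\theta$. We write $M_v,U_v,D_v$ for the quantities generated by an arbitrary $v\in\mathbb R^{n_\theta}$. The parameterization is minimal: $(M_v,\nabla U_v,D_v)\equiv0$ only for $v=0$. The true $\theta$ lies in the open set where $M_\theta(q)>0$ for all $q$.

**Property 3.** The reference is

$$q_d(t)=q_0+\sum_{l=1}^N\operatorname{Re}\big(a_le^{\mathrm i\omega_lt}\big),\qquad a_l\in\mathbb C^n,$$

with distinct frequencies $0<\omega_l\le\bar\omega$, which need not be commensurate.

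**Property 4.** The torque $\tau_d$ is bounded and measurable. For a known set $Q=-Q\subset\mathbb R$ of *quiet* frequencies,

$$\lim_{t\to\infty}\frac1t\int_0^t\tau_d(s)e^{-\mathrm i\nu s}ds=0\qquad\forall\nu\in Q .$$

Put $\Phi_d=\Phi(q_d,\dot q_d,\ddot q_d)$ and $f_v=\Phi_d^\top v$. Their entries belong to $\mathcal A$. Define

$$\mathcal N(Q)=\{v\in\mathbb R^{n_\theta}: f_v[\nu]=0\ \ \forall\nu\in Q\},$$

and let $\Pi$ be the orthogonal projector onto $\mathcal N(Q)^\perp$. With $e=q_d-q$, the goal is to compute $\mathcal N(Q)$ and to achieve

$$\tau\in L_\infty,\qquad e,\dot e\to0,\qquad \hat\theta\to\Pi\theta . \tag{2}$$

**Remark 1.** Outside $Q$ the torque is arbitrary. It may have infinitely many lines in common with $\Phi_d$, including all reference frequencies. Its amplitude need not be known, and its rate is unrestricted.

## 3 Main Result

Section 3.1 computes $\mathcal N(Q)$. Section 3.2 introduces the control and adaptation laws. Section 3.3 proves (2) and its converse.

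### 3.1 Identifiability from Quiet Frequencies

The position of a material point has trigonometric degree at most one in each $q_j$. Hence

$$M_v(q)=\sum_{k\in K}M_ke^{\mathrm ik^\top q},\qquad U_v(q)=\sum_{k\in K}U_ke^{\mathrm ik^\top q},$$

where $0\in K\subset\{-2,\dots,2\}^n$, and $M_k=M_k^\top$ and $U_k$ are linear in $v$. Put $R=|K|$ and $\phi_k=k^\top q_d$. The Euler–Lagrange equations give

$$f_v=\sum_{k\in K}P_ke^{\mathrm i\phi_k}, \tag{3}$$

where $P_0=M_0\ddot q_d+D_v\dot q_d$ and, for $k\ne0$,

$$P_k=M_k\ddot q_d+\mathrm i\dot\phi_kM_k\dot q_d-\mathrm ik\big(\tfrac12\dot q_d^\top M_k\dot q_d-U_k\big). \tag{4}$$

Let $z_j$ be the unit vector of axis $j$. Divide the joints into maximal groups of consecutive parallel axes. Let $m$ be the number of joints in the first two groups, with $m=n$ if there is only one group.

Define the $n\times n$ matrix $\Lambda_j$ to have entries $z_i^\top z_{i'}$ for $i,i'\le j$ and zeros elsewhere. Then $\dot q^\top\Lambda_j\dot q$ is the squared angular speed of link $j$. So $\Lambda_j$ is the change of $M$ caused by adding the identity to the inertia tensor of link $j$, with its mass and center of mass unchanged.

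For $j\le m$ the matrix $\Lambda_j$ is constant, because consecutive axes make a constant angle. For $j>m$, take a joint $i$ two groups before $j$. Turning a joint of the intermediate group rotates $z_j$ about a direction parallel to neither $z_i$ nor $z_j$. Therefore

$$j>m\ \Longrightarrow\ z_i^\top z_j\text{ is nonconstant for some }i<j. \tag{5}$$

Next, fix $j$ and use a frame attached to link $j-1$, with origin on axis $j$ and third axis $z_j$. Identify the first two coordinates with a complex number. Let $(\Omega,\Omega_3)$ be the angular velocity of link $j$, and let $(V,V_3)$ be the velocity of the origin.

These four quantities are linear in $\dot q_1,\dots,\dot q_j$, with coefficients that are trigonometric polynomials in $q_1,\dots,q_{j-1}$. The rate $\dot q_j$ enters only $\Omega_3=\sum_{i\le j}z_i^\top z_j\dot q_i$. Write $(\Omega,V)^\top=A(q)\dot q$ with $A(q)\in\mathbb C^{2\times n}$.

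Lock joints $j+1,\dots,n$. A point $(e^{\mathrm iq_j}\xi,x_3)$ of links $j,\dots,n$ then has velocity

$$\big(V-\mathrm ix_3\Omega+\mathrm i\Omega_3e^{\mathrm iq_j}\xi,\ \ V_3+\operatorname{Im}(e^{\mathrm iq_j}\xi\bar\Omega)\big).$$

Let $h,I_0,I_1,I_2$ be the moments of $\xi,\ |\xi|^2,\ x_3\xi,\ \xi^2$ for these links. They are linear in $v$ and depend only on $q_{j+1},\dots,q_n$. Squaring the velocity and integrating gives, for $\dot q_{j+1}=\dots=\dot q_n=0$,

$$\begin{aligned}\dot q^\top M_v\dot q={}&I_0\Omega_3^2+2\Omega_3\operatorname{Re}(e^{\mathrm iq_j}\chi)+2V_3\operatorname{Im}(e^{\mathrm iq_j}h\bar\Omega)\\&-\tfrac12\operatorname{Re}(e^{2\mathrm iq_j}I_2\bar\Omega^2)+T,\end{aligned} \tag{6}$$

where $\chi=\mathrm ih\bar V-I_1\bar\Omega$, and $T$ contains neither $q_j$ nor $\dot q_j$. Differentiation in $\dot q_j$ yields

$$(M_v\dot q)_j=I_0\Omega_3+\operatorname{Re}(e^{\mathrm iq_j}\chi). \tag{7}$$

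Since gravity is uniform, $\partial_jU_v$ vanishes wherever $h$ does.

**Definition 1.** A vector $a\in\mathbb R^n$ is *regular* if R1 holds and if R2 and R3 hold for every $j$.

- **R1)** $k^\top a\ne0$ for all nonzero $k\in\{-4,\dots,4\}^n$.
- **R2)** At $\dot q=a$, the function $\Omega_3$ of $q$ is not identically zero, and it is nonconstant if $j>m$. Also, $V_3$ vanishes identically at $\dot q=a$ only if it does so for every $\dot q$.
- **R3)** The vectors $A(q)a$, $q\in\mathbb R^n$, have the same complex span as the columns of all the matrices $A(q)$.

A reference is *regular* if the span of its velocities contains a regular vector.

**Proposition 1.** *The nonregular vectors lie in the zero set of a nonzero polynomial. In particular, every reference not contained in an affine hyperplane is regular.*

*Proof.* Conditions R1 and R2 fail only on finitely many proper subspaces, by (5) and because $\dot q_j$ has coefficient one in $\Omega_3$. The same is true of R3 when the columns span at most one dimension.

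Suppose that they span $\mathbb C^2$, which requires $j\ge3$. Column $j-1$ of $A$ is constant, and it is nonzero because axes $j-1$ and $j$ are different lines. Hence some $A(q^*)$ has rank two. It suffices to find $q$ for which $\det[A(q)a,\ A(q^*)a]$ is a nonzero polynomial in $a$.

Assume that there is none. The two entries of $A(q^*)a$ are nonproportional linear forms, so unique factorization gives $A(q)=c(q)A(q^*)$ for a scalar $c(q)$. Column $j-1$ forces $c(q)=1$, so $A$ is constant.

However, as $q_{j-1}$ varies, axis $j-2$ revolves about the different axis $j-1$ in our frame. If the two axes are not parallel, the angular velocity produced by joint $j-2$ runs over a circle. If they are parallel, the velocity it produces at the origin runs over a circle. The projection of a circle onto a plane is not a point. So column $j-2$ is nonconstant, a contradiction. ∎

Let $\mathcal H_j$ be the space of those $v$ for which, for every $i>j$, column $i$ of $M_v$ is constant and $\partial_iM_v\equiv0$, $\partial_iU_v\equiv0$. Then

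$$\mathbb R^{n_\theta}=\mathcal H_n\supset\dots\supset\mathcal H_0=\mathcal H:=\{v:\ M_v\text{ and }U_v\text{ are constant}\}.$$

The first statement below is the familiar count of seven parameters per revolute joint [11,12]. The second shows that a single direction of motion tests all of them.

**Proposition 2.** *Let $1\le j\le n$.*

1. *The number $d_j=\dim\mathcal H_j-\dim\mathcal H_{j-1}$ is at most $7$.*
2. *Let $a$ be regular and $v\in\mathcal H_j$. Suppose that*
$$(M_va)_j\text{ is constant},\qquad\partial_j(a^\top M_va)\equiv0,\qquad\partial_jU_v\equiv0. \tag{8}$$
*Then $v\in\mathcal H_{j-1}$. Moreover, $(M_v)_{ij}=c_jz_i^\top z_j$ for $i\le j$, where $c_j$ is a constant that vanishes if $j>m$.*

*Proof.* **1.** Evaluate $(I_0,h,I_1,I_2)\in\mathbb R\times\mathbb C^3$ at $q_{j+1}=\dots=q_n=0$. This defines a linear map $\mathcal H_j\to\mathbb R^7$. Let $v$ be in its kernel.

Since $M_v$ and $U_v$ do not depend on $q_{j+1},\dots,q_n$, we have $\partial_jU_v\equiv0$. By (6), the leading $j\times j$ block of $M_v$ is independent of $q_j$ and has zero last column. All other entries of $M_v$ are constant by symmetry. Thus $v\in\mathcal H_{j-1}$.

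**2.** Replacing the last $n-j$ entries of $a$ by zeros changes $(M_va)_j$ and $a^\top M_va$ only by constants. So we may use (6) and (7).

By (7), $\chi=0$ at $\dot q=a$ for all $q$. The pairs $(h,I_1)$ and $(\Omega,V)$ depend on disjoint sets of angles. Hence R3 gives $\chi=0$ for all $q$ and $\dot q$.

Now $I_0\Omega_3$ is constant at $\dot q=a$, and its two factors depend on disjoint sets of angles. By R2, $I_0$ is a constant $c_j$, and $c_j=0$ if $j>m$. So column $j$ has the stated form and is constant.

Finally, the first and second harmonics of (6) in $q_j$ give $V_3h\bar\Omega\equiv0$ and $I_2\bar\Omega^2\equiv0$ at $\dot q=a$. By analyticity, one factor of each product vanishes identically. By R2 and R3, that factor vanishes for every $\dot q$. Hence $\partial_jM_v\equiv0$. ∎

The next proposition shows that a sum of the form (3) cannot have a long spectral gap unless it is a trigonometric polynomial. Its first step is an elimination argument of the kind used for Borel's theorem on sums of exponentials [13].

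**Proposition 3.** *Let $\phi_k$, $k\in K$, be $R$ real trigonometric polynomials of degree at most $\bar\omega$, with $\phi_0=0$ and with nonconstant pairwise differences. Let $P_k$ be scalar trigonometric polynomials of degree at most $2\bar\omega$. If the spectrum of $f=\sum_kP_ke^{\mathrm i\phi_k}$ misses an interval longer than $R(R+5)\bar\omega$, then $P_k=0$ for all $k\neq0$.*

*Proof.* *Step 1: the conclusion holds, for $P_k$ of any degree, if the spectrum of $f$ is bounded below or bounded above.*

By conjugation, it is enough to treat a spectrum bounded below. Suppose that $P_k\neq0$ for some $k\ne0$. If another $P_{k'}$ is nonzero, replace $f$ by

$$P_{k'}\dot f-(\dot P_{k'}+\mathrm i\dot\phi_{k'}P_{k'})f .$$

The spectrum stays bounded below, the term $k'$ disappears, and $P_k$ becomes

$$P_{k'}\dot P_k-\dot P_{k'}P_k+\mathrm i(\dot\phi_k-\dot\phi_{k'})P_{k'}P_k .$$

This is nonzero. Indeed, $\dot\phi_k-\dot\phi_{k'}$ has a negative frequency, so the last product has a frequency below all those of the first two.

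Repeating this, we reach $f=Pe^{\mathrm i\phi_k}$ with $P\ne0$. Then $P\dot f=Hf$, where $H=\dot P+\mathrm i\dot\phi_kP$.

Let $\nu_P$ and $\nu_H$ be the lowest frequencies of $P$ and $H$, so that $\nu_H<\nu_P$. Let $\nu_*$ be the infimum of the spectrum of $f$, and take $\nu$ in that spectrum sufficiently close to $\nu_*$. Only one term then contributes to $(Hf)[\nu_H+\nu]$, which equals $H[\nu_H]f[\nu]\ne0$. But $\nu_H+\nu<\nu_P+\nu_*$, so $(P\dot f)[\nu_H+\nu]=0$. This is a contradiction.

*Step 2: splitting at the gap.* Let $g_1,\dots,g_\rho$, with $1\le\rho\le R$, be the nonzero terms $P_ke^{\mathrm i\phi_k}$. They are linearly independent by Step 1. Divide the Wronskian of $g_1,\dots,g_\rho,y$ by the product of the $\rho$ exponentials. This gives an operator

$$Ly=\sum_{i=0}^{\rho}b_i(t)y^{(i)},\qquad Lf=0 .$$

The $i$th derivative of $P_ke^{\mathrm i\phi_k}$ is $e^{\mathrm i\phi_k}$ times a trigonometric polynomial of degree at most $(i+2)\bar\omega$. Hence every $b_i$ is a trigonometric polynomial of degree at most

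$$\sum_{i=1}^\rho(i+2)\bar\omega\le\tfrac12R(R+5)\bar\omega .$$

Write $f=f_-+f_+$, where $f_\pm\in\mathcal A$ collect the frequencies below and above the gap. The operator $L$ moves each frequency by less than half the length of the gap. So $Lf_-$ and $Lf_+$ have disjoint spectra, and both vanish.

Analytic functions with zero Wronskian are linearly dependent. Thus each of $f_\pm$ is a constant linear combination of $g_1,\dots,g_\rho$. By Step 1, neither combination contains a term with $k\ne0$. Their sum is $g_1+\dots+g_\rho$, so there is no such term. ∎

**Theorem 1.** *Let Properties 1–3 hold.*

1. *$\mathcal H=\{v:\ \nabla U_v\equiv0,\ M_v\in\operatorname{span}(\Lambda_1,\dots,\Lambda_m)\}$.*
2. *There is a Lebesgue null set $\mathcal Z$ of coefficients $(q_0,a_1,\dots,a_N)$, depending only on the model structure and the frequencies $\omega_l$, with the following property. Suppose that one of these conditions holds:*

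   **Q1)** *the reference is regular, and $Q$ contains an interval longer than $R(R+5)\bar\omega$;*

   **Q2)** *the coefficients lie outside $\mathcal Z$, and $Q$ contains 21 consecutive positive multiples of some $\omega_l$, none of which is a reference frequency.*

   *Then*
$$\mathcal N(Q)=\{v\in\mathcal H:\ (\mathrm i\omega_lM_v+D_v)a_l=0\text{ whenever }\omega_l\in Q\}. \tag{9}$$
3. *The right side of (9) equals $\mathcal H$ if no $\omega_l$ is in $Q$. If some $\omega_l$ is in $Q$, it equals $\{0\}$ for almost every $a_l$.*

*Proof.* **1.** Every $v\in\mathcal H$ satisfies (8) for all $j$. Proposition 2 then gives $M_v=\sum_{j\le m}c_j(\Lambda_j-\Lambda_{j-1})$, where $\Lambda_0=0$. Conversely, $\Lambda_1,\dots,\Lambda_m$ are constant.

**2.** For $v\in\mathcal H$ we have $f_v=M_v\ddot q_d+D_v\dot q_d$. So it suffices to prove that $\mathcal N(Q)\subset\mathcal H$.

*Case Q1.* Let $v\in\mathcal N(Q)$, and let $a$ be a regular vector in the span of the reference velocities. By R1, the phases $\phi_k$ have nonconstant pairwise differences. Proposition 3, applied to each entry of (3), gives $P_k=0$ for all $k\neq0$.

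Fix $k\neq0$. For a trigonometric polynomial $y$,

$$\dot y+\mathrm i\dot\phi_ky\text{ is constant}\ \Longrightarrow\ y=0. \tag{10}$$

Indeed, if $y\ne0$, the left side has one frequency above the spectrum of $y$ and another below it.

Put $y=\frac12\dot q_d^\top M_k\dot q_d+U_k$. Equation (4) gives $0=\dot q_d^\top P_k=\dot y+\mathrm i\dot\phi_ky$, so $y=0$. The equation $P_k=0$ now reads

$$\tfrac{d}{dt}(M_k\dot q_d)+\mathrm i\dot\phi_kM_k\dot q_d=-2\mathrm ikU_k .$$

By (10), $M_k\dot q_d\equiv0$, and then $U_k=0$.

Thus $M_ka=0$ and $U_k=0$ for all $k\ne0$, so $M_v(q)a$ and $U_v$ are constant. Proposition 2, applied for $j=n,\dots,1$, gives $v\in\mathcal H$.

*Case Q2.* Let the multiples be $p\omega$, where $p=p_0,\dots,p_0+20$ and $p_0\ge2$. Fix $j$ with $d_j>0$, and fix a complement $\mathcal C_j$ of $\mathcal H_{j-1}$ in $\mathcal H_j$. Consider the $21\times d_j$ matrix of the map

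$$\mathcal C_j\ni v\ \mapsto\ \big((f_v)_j[p\omega]\big)_p . \tag{11}$$

By expanding the exponentials in (3), its entries extend to entire functions of $q_0$ and of the sine and cosine amplitudes. If the matrix has rank $d_j$ at one complex point, some minor is a nonzero entire function. The rank is then $d_j$ at almost every real point.

To find such a point, take a regular $a$ and

$$q_d=-\mathrm isa+aw,\qquad w=e^{\mathrm i\omega t},\quad s>0 .$$

Then $e^{\mathrm i\phi_k}=e^{sk^\top a}e^{\lambda_kw}$, where the numbers $\lambda_k=\mathrm ik^\top a$ are distinct by R1. The term $P_0$ is a multiple of $w$, so it does not contribute to (11). For $k\ne0$, the $j$th entry of (4) is

$$P_{kj}=\mathrm ik_jU_k-\omega^2(M_ka)_j\,w-\omega^2\big[\lambda_k(M_ka)_j-\tfrac{\mathrm i}2k_ja^\top M_ka\big]w^2 .$$

Let $v$ lie in the complexification of $\mathcal C_j$. If all these polynomials vanish, the real and imaginary parts of $v$ satisfy (8), so $v=0$ by Proposition 2. Hence the map $v\mapsto(P_{kj})_{k\ne0}$ is injective on this complexification.

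Order the indices $k\neq0$ by decreasing $k^\top a$, and choose a basis $v_1,\dots,v_{d_j}$ whose images are in echelon form. Let $k(i)$ be the first index at which $v_i$ has a nonzero polynomial, and call that polynomial $\pi_i(w)$. The polynomials $\pi_i$ that share an index are linearly independent.

Multiply column $i$ of (11) by $e^{-sk(i)^\top a}$ and let $s\to\infty$. The column tends to the vector of Taylor coefficients of orders $p_0,\dots,p_0+20$ of $\pi_i(w)e^{\lambda_{k(i)}w}$.

For a nontrivial linear combination of these functions, $p!$ times the $p$th Taylor coefficient has the form

$$\sum_k\tilde\pi_k(p)\lambda_k^p .$$

Here at most $d_j$ distinct nonzero $\lambda_k$ occur, and the $\tilde\pi_k$ are polynomials of degree at most two, not all zero. Such a sequence is a nonzero solution of a reversible linear recurrence of order at most $3d_j\le21$. It cannot vanish at 21 consecutive integers. So the limit matrix has rank $d_j$, and so does (11) for large $s$.

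Let $\mathcal Z$ be the union of the exceptional null sets over $j$, $l$ and $p_0$. Suppose that the coefficients lie outside $\mathcal Z$ and that $v\in\mathcal N(Q)\cap\mathcal H_j$. Write $v=v'+v''$ with $v'\in\mathcal C_j$ and $v''\in\mathcal H_{j-1}$.

By the definition of $\mathcal H_{j-1}$, the $j$th entry of $f_{v''}$ is a constant linear combination of entries of $\ddot q_d$ and $\dot q_d$. It therefore has no line at any $p\omega$. So (11) maps $v'$ to zero, and $v'=0$. Descending induction on $j$ gives $\mathcal N(Q)\subset\mathcal H$.

**3.** The first claim is immediate. The second is a rank condition that is polynomial in $\operatorname{Re}a_l$ and $\operatorname{Im}a_l$, so one example suffices.

Take $a_l=a$ real and regular. Then $D_va=0$ and $M_va=0$. By R1 no entry of $a$ is zero, so $D_v=0$. If $j$ were the last index with $c_j\ne0$, then $(M_va)_j=c_j\Omega_3$ would be nonzero by R2. Hence $M_v=0$, and $v=0$ by minimality. ∎

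**Remark 2.** If all base inertial parameters and $n_f$ friction coefficients are unknown, then $\dim\mathcal H=m+n_f$. The number 21 can be replaced by $3\max_jd_j$. The fact that $M_v$ and $U_v$ come from the same mass distribution was used only to prove $d_j\le7$. We do not claim that the constants are optimal. The width in Q1 is independent of the amplitudes and of the position of the band, but it can grow exponentially with $n$.

### 3.2 Control Law and Composite Adaptation

Let $Q$ now be any symmetric set. Since the parameter space is finite-dimensional, there is a finite symmetric $Q_0\subset Q$ with $\mathcal N(Q_0)=\mathcal N(Q)$. Under Q2, it can consist of the 21 harmonics, the quiet reference frequencies, and their negatives. Define

$$S=\sum_{\nu\in Q_0}\Phi_d[\nu]\Phi_d[\nu]^*,\qquad \zeta(t)=S^+\sum_{\nu\in Q_0}\Phi_d[\nu]e^{\mathrm i\nu t}, \tag{12}$$

where $S^+$ is the pseudoinverse. This is the instrument of [1], restricted to quiet lines and normalized. It is computed offline, without knowledge of $\theta$.

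The matrix $S$ is real and symmetric, and $v^\top Sv=\sum_{\nu\in Q_0}\|f_v[\nu]\|^2$. Hence $\ker S=\mathcal N(Q)$, and

$$\lim_{t\to\infty}\frac1t\int_0^t\zeta\Phi_d^\top ds=S^+S=\Pi. \tag{13}$$

Introduce the averages

$$Y=\frac1{1+t}\int_0^t\zeta\tau\,ds,\qquad \Psi=\frac1{1+t}\int_0^t\zeta\,\Phi^\top(q,\dot q,\ddot q)\,ds .$$

We can write $\Phi^\top=\frac d{dt}X_1(q,\dot q)+X_2(q,\dot q)$ with known smooth matrices $X_1,X_2$, where $X_1v=M_v\dot q$. So $\Psi$ is computed by integration by parts, without $\ddot q$. By (1) and Property 4,

$$Y=\Psi\theta+W,\qquad W=-\frac1{1+t}\int_0^t\zeta\tau_d\,ds\to0 . \tag{14}$$

The signal $W$ does not depend on the closed loop.

For $\alpha>0$, put $r=\dot e+\alpha e$ and $\eta=\dot q_d+\alpha e$. As in [4], define $\Phi_r$ by

$$\Phi_r^\top\theta=M\dot\eta+C(q,\dot q)\eta+D\dot q+\nabla U .$$

With $\mu_0,\gamma>0$ and $\Gamma=\Gamma^\top>0$, the control and adaptation laws are

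$$\tau=\mu(t)r+\Phi_r^\top\hat\theta,\qquad\mu(t)=\mu_0(1+t)^2, \tag{15}$$

$$\dot{\hat\theta}=\Gamma(\Phi_rr+\vartheta_c),\qquad \vartheta_c=\gamma\big[\sigma(Y-E\hat\theta)-\hat\theta\big], \tag{16}$$

where $E=\Psi-\Pi$ and $\sigma=1/\max\{1,2\|E\|\}$, with the spectral norm. As in [1], a growing gain is used to reject the disturbance.

### 3.3 Stability Analysis

**Theorem 2.** *Let Properties 1–4 hold, and let (1) be driven by (15) and (16) from any initial state.*

1. *The solution exists for all $t\ge0$, and (2) holds.*
2. *If, in addition, Q1 or Q2 holds and $\int_0^t\zeta\tau_d\,ds$ is bounded, then $\hat\theta-\Pi\theta=O(1/t)$.*

*Proof.* **1.** With $\tilde\theta=\theta-\hat\theta$, the closed loop satisfies

$$M\dot r+Cr=-\mu r+\Phi_r^\top\tilde\theta-\tau_d. \tag{17}$$

By (14),

$$\vartheta_c=\gamma\big[(I+\sigma E)\tilde\theta+b\big],\qquad b=\sigma(\Pi\theta+W)-\theta .$$

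Here $\|\sigma E\|\le\frac12$, and $b$ is bounded regardless of the motion. For $\mathcal V=\frac12r^\top Mr+\frac12\tilde\theta^\top\Gamma^{-1}\tilde\theta$, skew-symmetry gives

$$\begin{aligned}\dot{\mathcal V}&=-\mu\|r\|^2-r^\top\tau_d-\tilde\theta^\top\vartheta_c\\&\le-\frac{\mu_0}2\|r\|^2-\frac\gamma4\|\tilde\theta\|^2+\frac{\|\tau_d\|^2}{2\mu_0}+\gamma\|b\|^2 .\end{aligned}$$

Thus $r,\tilde\theta,e,\dot e$ and $\Phi_r$ are bounded, and the solution is global.

Let $c$ bound $\|\Phi_r^\top\tilde\theta-\tau_d\|$, let $M\le\bar mI$, and put $u=\mu^2r^\top Mr$. Equation (17) gives

$$\dot u\le-\Big(\frac\mu{\bar m}-\frac{2\dot\mu}\mu\Big)u+c^2\mu .$$

For large $t$, the right side is at most $-\mu\,(u/(2\bar m)-c^2)$. So $u$ is bounded. Hence $\tau$ is bounded, and $r,e,\dot e=O(t^{-2})$.

Since $X_1$ and $X_2$ are smooth,

$$(\Phi-\Phi_d)^\top=\dot\epsilon_1+\epsilon_2,\qquad \|\epsilon_1\|+\|\epsilon_2\|=O(\|e\|+\|\dot e\|). \tag{18}$$

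Integration by parts therefore gives

$$\sup_t\Big\|\int_0^t\zeta(\Phi-\Phi_d)^\top ds\Big\|<\infty . \tag{19}$$

By (13) and (19), $E\to0$. So $\sigma=1$ for large $t$.

Put $\delta=\Pi\theta-\hat\theta$ and $v=(I-\Pi)\theta$. For large $t$,

$$\Gamma^{-1}\dot\delta=-\gamma(I+E)\delta-\big[\gamma(Ev+W)+\Phi_rr\big]. \tag{20}$$

The unforced system is exponentially stable, with Lyapunov function $\delta^\top\Gamma^{-1}\delta$. The bracket tends to zero, so $\delta\to0$.

**2.** By Theorem 1, $v\in\mathcal N(Q)\subset\mathcal H$. Hence $\zeta f_v$ is a trigonometric polynomial with mean $\Pi v=0$, and its primitive is bounded. By (19), $Ev=\Psi v=O(1/t)$. Also $W=O(1/t)$. So the bracket in (20) is $O(1/t)$, and so is $\delta$. ∎

The projection in (2) cannot be avoided, even by adding a vanishing probing motion.

**Theorem 3.** *Fix the reference, the set $Q$, the initial state and a vector $\beta$. Consider a deterministic causal controller that uses $q,\dot q$ and gives unique closed-loop solutions. Suppose that it achieves $\tau\in L_\infty$, $e,\dot e\to0$ and $\beta^\top\hat\theta\to\beta^\top\theta$ for all $\theta$ and $\tau_d$ allowed by Properties 2 and 4. Then $\beta\perp\mathcal N(Q)$.*

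*Proof.* Let $q$ be the motion produced by some admissible pair $(\theta,\tau_d)$. Take $v\in\mathcal N(Q)$ so small that $\theta+v$ is admissible, and put

$$\tau_d'=\tau_d+\Phi^\top(q,\dot q,\ddot q)v=\tau_d+f_v+(\dot\epsilon_1+\epsilon_2)v .$$

This torque is bounded, because $\ddot q$ is bounded by (1). By (18), $\epsilon_1,\epsilon_2\to0$, so integration by parts shows that the last term has no spectral lines. Hence $\tau_d'$ satisfies Property 4.

The pair $(\theta+v,\tau_d')$ produces the same $q$, $\tau$ and $\hat\theta$ as $(\theta,\tau_d)$. Therefore $\beta^\top v=0$. ∎

Because the band in Q1 may lie anywhere, the instrument can be moved upward until it leaves the spectrum of the torque. Call $\tau_d$ *band-limited* if it is the restriction of a bounded function on $\mathbb R$ whose distributional Fourier transform has compact support.

**Corollary 1.** *Let Properties 1–3 hold with a regular reference, and let $\Pi$ project onto $\mathcal H^\perp$. There is a single instrument $\zeta$ for which (15) and (16) achieve (2) for every band-limited $\tau_d$, whatever its bandwidth and amplitude.*

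*Proof.* For $i\ge1$, put $Q_i=\{|\nu|>\bar\omega+i\}$. Theorem 1 gives $\mathcal N(Q_i)=\mathcal H$. Let $\zeta_i$ be the corresponding instrument (12). Choose $B_i\ge\sum_\nu(1+|\nu|)\|\zeta_i[\nu]\|$ so large that

$$\Big\|\int_{t'}^{t''}(\zeta_i\Phi_d^\top-\Pi)\,ds\Big\|\le B_i+\frac{t''-t'}i\qquad\forall\,t'<t''. \tag{21}$$

This is possible because the integrand is an absolutely convergent series with no constant term: a finite part has a bounded primitive, and the remainder is uniformly small.

Set $t_1=0$ and $t_i=i+(B_1+\dots+B_i)^2$ for $i\ge2$. Let $\zeta=\zeta_i$ on $[t_i,t_{i+1})$. On this interval, $B_1+\dots+B_i\le\sqrt t$ if $i\ge2$.

The proof of statement 1 of Theorem 2 used the instrument only through (13), (14) and (19). We check these in turn.

- Summing (21) over the intervals gives (13).
- For (14), use Bohr's inequality [14]: if $g$ is bounded and its Fourier transform vanishes on $(-1,1)$, then its integral over any interval is at most an absolute constant times $\sup|g|$. For all but finitely many $i$, this applies to $e^{\mathrm i\nu t}\tau_d$ for every $\nu\in Q_i$. Hence $\int_0^t\zeta\tau_d\,ds=O(\sqrt t)$, and $W\to0$.
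- For (19), integrate by parts on each interval. We have $\zeta,\dot\zeta=O(\sqrt t)$ and $\epsilon_1,\epsilon_2=O(t^{-2})$. So the integrals converge, and the boundary terms are summable because $\sum_{i\ge2}t_i^{-3/2}<\infty$. ∎

**Remark 3.** These results are asymptotic and assume exact measurements. Harmonics far above $\bar\omega$ are small, so using them makes $S^+$ and the constants in Theorem 2 large. The comparison with [1] also goes both ways. We allow overlapping spectra and assume neither a rate condition nor closed-loop excitation, while [1] allows more general models and references.

## 4 Illustrative Example

We treat the two-link arm of [1] analytically. It has $D=0$ and

$$M=\begin{bmatrix}\theta_1+2\theta_2\cos q_2&\theta_3+\theta_2\cos q_2\\ \theta_3+\theta_2\cos q_2&\theta_3\end{bmatrix},\qquad U=g\,\theta_4\sin(q_1+q_2)+g\,\theta_5\sin q_1 .$$

This model parameterizes $M$ and $U$ separately, which Remark 2 permits. Here $m=2$, $R=7$, $d_2=2$, $d_1=1$, and

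$$\mathcal H=\{v:\ v_2=v_4=v_5=0\}.$$

The reference of [1] is

$$q_{1d}=0.4\pi\sin2t+0.2\pi,\qquad q_{2d}=0.3\pi\cos0.3t+0.3\pi .$$

It is not contained in a line, so it is regular. By Corollary 1, the parameters $\theta_2,\theta_4,\theta_5$ are recovered exactly under every band-limited torque. This includes torques with lines at $2$ and $0.3$ rad/s and at any finite number of their combinations.

Now suppose that $Q$ contains an interval longer than $7\cdot12\cdot2=168$ rad/s. For $v\in\mathcal H$, the columns of $M_v$ are $(v_1,v_3)^\top$ and $(v_3,v_3)^\top$. Each reference frequency moves only one joint. Formula (9) and Theorems 2 and 3 then give the complete answer.

| Reference frequencies in $Q$ | Recovered | Not recoverable |
|---|---|---|
| none | $\theta_2,\theta_4,\theta_5$ | $\theta_1,\theta_3$ |
| $0.3$ only | $\theta_2,\theta_3,\theta_4,\theta_5$ | $\theta_1$ |
| $2$, with or without $0.3$ | all five | none |

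For almost every choice of offsets and amplitudes at the same two frequencies, no wide band is needed. Since $3\max_jd_j=6$, the six quiet frequencies $0.6,0.9,\dots,2.1$ rad/s suffice to recover $\theta_2,\theta_4,\theta_5$.

## 5 Conclusion

For a revolute arm with viscous friction that follows a multisine reference, exact estimation does not require the torque to be independent of the reference regressor. Twenty-one consecutive quiet harmonics suffice for almost every reference, and one sufficiently wide quiet band suffices for every regular reference. Only friction and $m$ isotropic link inertias can then be lost. For almost every reference, one quiet reference frequency restores these as well. The composite law (15)–(16) recovers everything that a deterministic tracking controller with bounded torque can recover.

The optimal number of harmonics, the optimal width of the band, and the extension to prismatic joints and nonlinear friction remain open.
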